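# The Cost of Forgetting in the Learning of Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrett and Zollman proved that win-stay/lose-randomize learning eventually reaches a signaling system in every Lewis signaling game with equal numbers of states, terms, and acts. We solve this learning process exactly when the agents randomize uniformly. From a random start, the distribution of the number of failed rounds does not depend on the probabilities of the states. With $N$ states, terms, and acts, its mean is $N\sum_{k=1}^N N^k/k-N\sim N^N$. The solution extends to games with extra terms, and to a receiver who, after a failure, forgets a previously successful act only with probability $\beta$. Two thresholds follow. Under the original rule and from a random start, the expected number of failures is polynomial in $N$ if and only if there are at least $N^2-O(N^{3/2}\sqrt{\log N})$ terms. With exactly $N$ terms and the worst initial strategies, the best value of $\beta$ is asymptotic to $(\log N)/N^2$, and it lowers the expected number of failures from $(1+o(1))N^N$ to $(1+o(1))N^3$.

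---

A learner who discards whatever has just failed cannot be trapped by a bad convention. The same learner may discard a good convention because of someone else's mistake. Barrett and Zollman (2009) established the benefit: two agents who follow win-stay/lose-randomize reach a perfect language with probability one. Their argument exhibits a path to a perfect language and leaves open how long the agents take to find one.

This paper determines the cost. Assuming uniform randomization and a random start, we find the exact distribution of the number of failures that precede a perfect language. The answer is the same whether the states are equiprobable, highly skewed, or chosen by an adversary who watches the play and presents every state infinitely often. It also covers a family of rules that runs from total forgetting to perfect retention of past success, so we can ask which amount of forgetting is best.

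Section 1 describes the game and the earlier work. Section 2 defines the learning rules and proves the exact solution. Section 3 applies it to the original rule, which turns out to be very slow unless the agents have many spare terms. Section 4 allows arbitrary initial strategies and finds the best rate of forgetting within the family.

## 1 Signaling Games

We consider the signaling game of Lewis (1969) with $N\ge2$ states, $N$ acts, and $M\ge N$ terms. The sender's strategy $s$ maps states to terms, and the receiver's strategy $r$ maps terms to acts. States and acts are both labeled $1,\dots,N$. A round with state $x$ *succeeds* if $r(s(x))=x$ and *fails* otherwise. The pair $(s,r)$ is a *signaling system* if every state succeeds.

Nature may choose each state using independent randomness and the record of the states, terms, and acts of earlier rounds. She does not otherwise see the agents' strategies. We require that, with probability one, every state occurs infinitely often, and we call such a way of choosing states *admissible*. Independent draws from a distribution that gives each state positive probability are admissible.

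Let $F$ be the total number of failed rounds, and let $T$ be the number of rounds played before the strategies first form a signaling system. We write $H_n=1+\frac12+\dots+\frac1n$. Logarithms are natural, and limits are taken as $N\to\infty$.

Herrnstein reinforcement learning reaches a signaling system in the game with two equiprobable states and two terms (Argiento et al., 2009). In larger games it can settle on partial pooling (Hu et al., 2011). Barrett and Zollman (2009) showed that win-stay/lose-randomize escapes this problem when $M=N$. Their theorem allows nonuniform randomization but gives no rate. Later work has studied the rule in combination with reinforcement (Barrett et al., 2017), and a relative of it with inertia (Cochran and Barrett, 2021). The closest quantitative result we know is due to Catteeuw and Manderick (2014). Their rule, win-stay/lose-inaction, never abandons a choice that has succeeded. They prove that it reaches optimal communication and predict about $N^3$ rounds for $N$ equiprobable states. We know of no earlier determination of the learning time of win-stay/lose-randomize for general $N$.

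Our method comes from the study of interacting particles. Fixing the random instructions at each site in advance, so that the order of moves becomes irrelevant, is an idea of Diaconis and Fulton (1991). Rolla and Sidoravicius (2012) applied it to activated random walk. Járai, Mönch, and Taggi (2023) studied that model on the complete graph, and Junge, Kaufman, and Meisel (2026) reduced it there to a hitting problem for a "binomial update process." Under total forgetting, the chain that appears below is a process of the same kind. It is an Ehrenfest urn, whose passage times are classical (Karlin and McGregor, 1965; Krafft and Schaefer, 1993). Our contribution is to show that the learning rules have this structure and to derive the consequences for signaling. All the facts we need are proved below.

## 2 Win-Stay/Lose-Randomize with Partial Forgetting

### 2.1 The Model

The receiver marks each term as *confirmed* or *unconfirmed*. To *erase* a term $t$, he redraws $r(t)$ uniformly from the $N$ acts and marks $t$ unconfirmed. The model has one parameter, the forgetting probability $\beta\in[0,1]$.

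**1. The Updating Rule.** Suppose that the state is $x$ and the term sent is $t$. After a success, $t$ is marked confirmed and nothing else changes. After a failure, the sender redraws $s(x)$ uniformly from the $M$ terms. The receiver erases $t$ for certain if it is unconfirmed, and with probability $\beta$ if it is confirmed. All draws are independent, and a redraw may return the old value.

**2. The Response Rule.** The sender sends $s(x)$ and the receiver performs $r(s(x))$.

**3. The Initial Strategies.** In a *random start*, all values of $s$ and $r$ are independent and uniform, and every term is unconfirmed. In an *arbitrary start*, the strategies and marks may be anything.

When $\beta=1$ the marks play no role, and this is Barrett and Zollman's rule with uniform randomization. When $\beta=0$ and the start is random, the play is that of win-stay/lose-inaction.

Strategies change only after failures, and every state recurs. So if $F$ is finite, the agents reach a signaling system and stay there, and $T$ is the round of the last failure (or $0$ if there is none). In particular $F\le T$. Now suppose that states are drawn independently, with smallest probability $p_{\min}$. Each round up to $T$ then fails with conditional probability at least $p_{\min}$, so

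$$
\mathbb E F\le \mathbb E T\le \mathbb E F/p_{\min}. \tag{1}
$$

### 2.2 The Number of Failures

Put $a=1+\beta(N-1)$. Let $Y$ be the Markov chain on $\{0,\dots,M\}$ that starts at $0$ and moves

$$
n\to n+1\ \text{ with probability }\ \frac{M-n}{MN},\qquad
n\to n-1\ \text{ with probability }\ \frac{(a-1)n}{MN}, \tag{2}
$$

staying where it is otherwise. Let $\tau$ be the first time it reaches $N$, and let $\mu=\mathbb E\tau$. The upward probabilities below $N$ are positive, so $\mu$ is finite.

**Theorem 1** *Let $M\ge N\ge2$ and $0\le\beta\le1$. From a random start, and for every admissible choice of states, $F+N$ has the same distribution as $\tau$. In particular $\mathbb EF=\mu-N$, where*

$$
\mu=N^2\sum_{k=1}^N\frac{v_k}{k},\qquad v_k=\prod_{i=1}^{k-1}\frac{a(N-i)}{M-i}. \tag{3}
$$

*The whole distribution is determined by the following identity, valid for $z>0$:*

$$
\mathbb E\Big(1+\frac{az}{MN}\Big)^{-\tau}
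=\left[1+\frac{aN}{M}\sum_{k=1}^N\frac{z(z+1)\cdots(z+k-1)}{k!}\,v_k\right]^{-1}. \tag{4}
$$

The idea of the proof is that an unconfirmed act is equally likely to fit any state, while a confirmed act fits only one. The fate of a term therefore depends on how often the other states try it, and not on which of them do. The following vocabulary makes this precise.

**Definition 1** *A state $x$ is* free *if it has not occurred since $s(x)$ was last drawn. Otherwise it is* attached *to the term $s(x)$. If $t$ is confirmed, the state $r(t)$ is its* owner.

From a random start, the owner of $t$ is always attached to $t$. It was attached by the time of the success that confirmed $t$, and it cannot fail until $t$ is erased. When $t$ is erased, the former owner remains attached until it next fails.

**Definition 2** *A round is an* arrival *at the term sent if its state is free. A round is a* test *of the term sent if its state is not that term's owner.*

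Every arrival is a test. A round that is not a test succeeds and changes nothing. In an arrival, we count the state as attached before the outcome is settled. Thus each arrival at $t$ attaches one state to $t$, and each failure at $t$ detaches one.

We now construct the play in a convenient way. The term assigned to a free state has not been consulted since it was drawn. The same is true of the act assigned to an unconfirmed term, because any use of that term either confirms or erases it. We may therefore postpone each draw until it is consulted. Conditional on the past play, the marks, and the current state, the following then hold.

- An arrival is at a uniformly random term.
- A test of an unconfirmed term succeeds, and confirms the term, with probability $1/N$.
- A test of a confirmed term fails, and erases the term with probability $\beta$.

Accordingly, take an infinite list $u_1,u_2,\dots$ of independent uniform terms. Independently, for each term $t$, take a Markov chain $m_t(0),m_t(1),\dots$ on $\{0,1\}$. It starts at $0$, moves from $0$ to $1$ with probability $1/N$, and moves from $1$ to $0$ with probability $\beta$.

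Let the $j$th arrival be at $u_j$. Let $t$ be confirmed after its $n$th test exactly when $m_t(n)=1$, and let that test succeed exactly when the $n$th step of $m_t$ is from $0$ to $1$. When a test of an unconfirmed term fails, draw the act performed uniformly from the wrong acts. Each round reads only entries that have not yet been read, so this construction gives the play its correct distribution.

Let $d_t(n)$ count the first $n$ steps of $m_t$ that are not from $0$ to $1$. It is the number of failures in the first $n$ tests of $t$. Put

$$
\ell_t(n)=d_t(n)+m_t(n).
$$

A step from $1$ to $0$ leaves $\ell_t$ unchanged, and every other step increases it by one. Steps from $1$ to $0$ cannot be consecutive. So for each integer $A\ge0$ we may define

$$
\nu_t(A)=\min\{n:\ell_t(n)=A\}\le 2A,\qquad \eta_t(A)=m_t(\nu_t(A)).
$$

By the strong Markov property, $\eta_t(0),\eta_t(1),\dots$ is a Markov chain starting at $0$. It moves from $0$ to $1$ with probability $1/N$. To move from $1$ to $0$, the chain $m_t$ must step to $0$ and then remain there for one more step. This has probability $\beta(1-1/N)=(a-1)/N$.

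**Lemma 1** *Suppose that, at some moment between rounds, there have been $A$ arrivals at $t$ and $n$ tests of $t$. Then $n\le\nu_t(A)$, and at least $\eta_t(A)$ states are attached to $t$. If no state other than an owner is attached to $t$, then exactly $\eta_t(A)$ states are attached to it.*

*Proof.* The number of states attached to $t$ is $A-d_t(n)$. The number of these that are not its owner is $A-\ell_t(n)$.

If $n\ge1$, the $n$th test was made by an attached state that was not the owner. At most $A$ arrivals had been counted at that point, so $\ell_t(n-1)<A$. Since $\ell_t$ is nondecreasing, $n\le\nu_t(A)$. This also holds when $n=0$. Since $d_t$ is nondecreasing,

$$
A-d_t(n)\ge A-d_t(\nu_t(A))=\eta_t(A).
$$

Under the last hypothesis of the lemma, $\ell_t(n)=A$. This forces $n=\nu_t(A)$, and the inequality becomes an equality. □

Let $A_t(j)$ be the number of appearances of $t$ among $u_1,\dots,u_j$, and set

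$$
Y_j=\sum_t\eta_t(A_t(j)).
$$

At each step, one uniformly chosen chain $\eta_t$ advances. Hence $Y$ is the chain (2), and we take $\tau$ to be its hitting time of $N$. The definition of $Y$ makes no reference to nature's choices.

**Lemma 2** *With probability one there are exactly $\tau$ arrivals, at most $2\tau$ tests, and exactly $\tau-N$ failures.*

*Proof.* Let $J$ be the total number of arrivals. Whenever exactly $\tau$ arrivals have occurred, Lemma 1 shows that at least $Y_\tau=N$ states are attached. No state is free, so the next round cannot be an arrival. Thus $J\le\tau$. By Lemma 1 again, there are at most $\sum_t\nu_t(A_t(J))\le2J$ tests.

Ownership does not change after the last test. Every state occurs again in a round that is not a test, so every state is by then an owner. The last part of Lemma 1 gives $Y_J=N$, and hence $J\ge\tau$. Finally, the number of states attached at the end is both $N$ and $J-F$. □

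It remains to compute the distribution of $\tau$. The following is a classical calculation with Krawtchouk polynomials.

**Lemma 3** *Equations (3) and (4) hold. Moreover, from any initial value $n\le N$, the chain (2) reaches $N$ in expected time at most $\mu$.*

*Proof.* Write $\Delta f(n)$ for the expected change of $f$ in one step from $n$, and write $n^{\underline k}=n(n-1)\cdots(n-k+1)$. For $1\le k\le N$,

$$
MN\,\Delta n^{\underline k}
=k(M-n)\,n^{\underline{k-1}}-k(a-1)\,n^{\underline k}
=k(M-k+1)\,n^{\underline{k-1}}-ka\,n^{\underline k}.
$$

So the functions $g_k(n)=a^kn^{\underline k}/M^{\underline k}$, with $g_0=1$, satisfy

$$
\Delta g_k=\frac{ak}{MN}(g_{k-1}-g_k).
$$

Also $g_N(n)=0$ for $n<N$. For $k\ge1$ we have $g_k(0)=0$ and $g_k(N)=(aN/M)v_k$.

Let $h=\sum_{k=1}^N g_k/k$. The sum for $\Delta h$ telescopes, giving $\Delta h=a/(MN)$ below $N$. By optional stopping, the expected time from $n$ to $N$ is $(MN/a)(h(N)-h(n))$. Since $h\ge0$ and $h(0)=0$, this proves (3) and the last claim.

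Next let $b_0=1$ and $b_k=z(z+1)\cdots(z+k-1)/k!$, and put $Q=\sum_{k=0}^N b_kg_k$. Since $(k+1)b_{k+1}-kb_k=zb_k$, we have $\Delta Q=\frac{az}{MN}Q$ below $N$. Thus $(1+az/(MN))^{-j}Q(Y_j)$, stopped at $\tau$, is a bounded martingale with initial value $1$. Optional stopping gives (4). □

Lemmas 2 and 3 together prove Theorem 1. Nature can affect when the failures happen, but not the distribution of their number. Formula (3) also shows that $\mu$ increases with $\beta$ and decreases with $M$. When $M=N$ it reduces to

$$
\mu=N^2\sum_{k=1}^N\frac{a^{k-1}}{k}. \tag{5}
$$

Table 1 gives some values at the two extremes of forgetting.

| States and terms | $\beta=0$ | $\beta=1$ |
|---|---|---|
| 2 | 4.0 | 6.0 |
| 3 | 13.5 | 46.5 |
| 4 | 29.3 | 385.3 |
| 8 | 165.9 | 19,585,784.6 |

Table 1: Expected number of failures from a random start, computed from (5)

## 3 Total Forgetting

Throughout this section $\beta=1$, so that $a=N$, and the start is random.

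### 3.1 As Many Terms as States

**Theorem 2** *Let $M=N$ and $\beta=1$, with a random start.*

1. *For every admissible choice of states,*
$$
\mathbb EF=N\sum_{k=1}^N\frac{N^k}{k}-N=\big(1+O(1/N)\big)N^N,
$$
*and $F/N^N$ converges in distribution to an exponential variable of mean one. For every integer $n\ge0$, $\Pr(T\le n)\le(n+1)/N^N$.*

2. *Suppose that states are drawn independently, with largest probability $p_{\max}$ and smallest probability $p_{\min}$. Suppose also that $p_{\max}\to0$ and $p_{\max}\log(1/p_{\min})\le B$ for a constant $B$. Then $\mathbb ET=(1+O(p_{\max}))N^N$, with an implied constant depending only on $B$, and $T/N^N$ has the same exponential limit.*

The second part covers equiprobable states, and also Zipf's distribution $p_x=1/(xH_N)$. To prove it, we must show that few rounds succeed before the language is complete. The reason is that there are usually very few owners.

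**Lemma 4** *Let $M=N$ and $\beta=1$, and let $K_i$ be the number of owners just before the $i$th test. For each $\lambda\ge4$ there is a constant $C_\lambda$ such that, for $N\ge2\lambda$,*

$$
\mathbb E\sum_i\lambda^{K_i}\le C_\lambda\,\mu,
$$

*where the sum is over all tests.*

*Proof.* Let $K$ be the number of owners and $D$ the number of other attached states. Put $\rho=1+2\lambda/N$ and $\Phi=\lambda^K\rho^D$. Then $\rho\le2\le\lambda/2$ and $\rho^D\le e^{2\lambda}$. We bound the expected change of $\Phi$ in one test, conditional on the past and on the state of that round.

Suppose first that the test is not an arrival. If the term is confirmed, $K$ falls by one and $D$ is unchanged, so $\Phi$ is divided by $\lambda$. If it is unconfirmed, $\Phi$ is multiplied on average by

$$
\frac{1+(\lambda-1)/N}{\rho}\le1-\frac{\lambda}{N\rho}\le1-\frac1N.
$$

In either case the expected change is at most $-\Phi/N$.

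Now suppose that the test is an arrival. With probability $K/N$ it erases a confirmed term, multiplying $\Phi$ by $\rho/\lambda\le1/2$. With probability at most $1/N$ it succeeds, multiplying $\Phi$ by $\lambda$. Otherwise $\Phi$ is unchanged. The expected change is therefore at most $\Phi(\lambda-K/2)/N$. This is at most $-\Phi/N$ when $K\ge2\lambda+2$. For smaller $K$ we have $\Phi\le\lambda^{2\lambda+2}e^{2\lambda}$.

So in every test the expected change is at most $(C-\Phi)/N$, where $C=(\lambda+1)\lambda^{2\lambda+2}e^{2\lambda}$. The function $\Phi$ is bounded, starts at $1$, and is never less than $1$. By Lemma 2 the expected number of tests is at most $2\mu$. Summing over the tests gives $\mathbb E\sum_i\Phi_i\le2C\mu$, where $\Phi_i\ge\lambda^{K_i}$ is the value before test $i$. □

*Proof of Theorem 2.* The formula for the mean is (5). Each summand is at most $2/N$ times the next, so $\mu=(1+O(1/N))N^N$.

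Fix $y>0$ and put $z=yN/\mu$ in (4). Uniformly for $k\le N$,

$$
\frac{z(z+1)\cdots(z+k-1)}{k!}=\frac zk\big(1+O(z\log N)\big),
$$

and $z\log N\to0$. Hence $\mathbb E(1+y/\mu)^{-\tau}\to1/(1+y)$. Since $\mu\log(1+y/\mu)\to y$ and Laplace transforms are monotone, $\mathbb Ee^{-y\tau/\mu}\to1/(1+y)$ for every $y>0$. This gives the exponential limit.

When $\beta=1$, each step of $\eta_t$ leads to $1$ with probability $1/N$, whatever the previous value. Conditioning on the list of terms gives $\Pr(Y_j=N)\le N^{-N}$ for every $j$. Since $\tau\ge N$ and $T\ge F=\tau-N$, a union bound over $N\le j\le N+n$ completes the first part.

For the second part, $T-F$ is at most the number of successful rounds up to and including the last test. Each test succeeds with conditional probability at most $1/N\le p_{\max}$. So the expected number of successful tests is at most $2p_{\max}\mu$.

Consider the other successful rounds. Suppose there are $K<N$ owners, with total probability $\omega$. The expected number of rounds that pass before the next test is $\omega/(1-\omega)$. Take $\lambda=e^{2B+2}$. If $K\le1/(2p_{\max})$, then

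$$
\frac{\omega}{1-\omega}\le2Kp_{\max}\le p_{\max}\lambda^K.
$$

If $K>1/(2p_{\max})$, then $\lambda^K\ge e^{B/p_{\max}}e^{1/p_{\max}}\ge1/(p_{\min}p_{\max})$, and again

$$
\frac{\omega}{1-\omega}\le\frac1{p_{\min}}\le p_{\max}\lambda^K.
$$

Lemma 4 now gives $0\le\mathbb E(T-F)=O(p_{\max}N^N)$. Both claims follow from the first part, using Markov's inequality for the limit in distribution. □

Barrett and Zollman simulate reinforcement learning in the eight-state game for $10^6$ rounds. By Theorem 2, the probability that win-stay/lose-randomize reaches a signaling system in that many rounds from a random start is below $0.06$, whatever the distribution of the states.

### 3.2 Extra Terms

Spare terms make it less likely that a searching state will disturb a confirmed one. The next result says how many are needed.

**Theorem 3** *Let $\beta=1$ and $M=M(N)\ge N$, with a random start and any admissible choice of states.*

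1. *If $M/N^2\to c\in(0,1)$, then $\frac1N\log\mathbb EF\to c-1-\log c$.*
2. *If $M=N^2$, then $\mathbb EF\sim\frac12N^2\log N$.*
3. *If $M/N^2\to c\in(1,\infty)$, then $\mathbb EF\sim c\log\big(\frac{c}{c-1}\big)N^2$.*
4. *$\mathbb EF$ is bounded by a polynomial in $N$ if and only if $M\ge N^2-O(N^{3/2}\sqrt{\log N})$.*

*Proof.* Since $\mu\ge N^2$, we have $\mathbb EF\sim\mu$. Write $f_i=N(N-i)/(M-i)$, so that $v_k=f_1\cdots f_{k-1}$, and let $V=\max_kv_k$. By (3),

$$
NV\le\mu\le N^2H_NV. \tag{6}
$$

The factors $f_i$ are nonincreasing in $i$, so $V$ is the product of those that exceed one.

In the first case, $f_i=(1+o(1))(1-i/N)/c$ uniformly in $i<N$. Therefore

$$
\frac{\log V}{N}\to\int_0^{1-c}\log\frac{1-u}{c}\,du=c-1-\log c,
$$

and (6) gives the claim.

In the second case, $1-i/N\le f_i\le1-i/(2N)$. Hence $1-k^2/(2N)\le v_k\le e^{-k(k-1)/(4N)}$. Splitting the sum at $k=\sqrt N$ gives $\sum_kv_k/k=\frac12\log N+O(1)$.

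In the third case, $v_k\to c^{1-k}$ for each fixed $k$, and $v_k\le(N^2/M)^{k-1}$. Dominated convergence gives $\sum_kv_k/k\to\sum_{k\ge1}c^{1-k}/k=c\log(c/(c-1))$.

For the last claim, fix $y>0$ and let $M=\lceil N^2-yN^{3/2}\sqrt{\log N}\rceil$. Put $\delta=1-M/N^2\sim y\sqrt{(\log N)/N}$. Then $f_i>1$ exactly when $i<\delta N^2/(N-1)$. For these $i$ we have $\log f_i=\delta-i/N+O(\delta^2)$. Consequently

$$
\log V=\tfrac12\delta^2N+O(\delta^3N+\delta)=\big(\tfrac12y^2+o(1)\big)\log N.
$$

By (6), $\mu$ is polynomially bounded for each fixed $y$, and the exponent required tends to infinity with $y$. Since $\mu$ decreases with $M$, the claim follows. □

By (1), the threshold in the last part also holds for the number of rounds, provided that states are drawn independently and $1/p_{\min}$ is polynomially bounded.

## 4 The Best Amount of Forgetting

From a random start, formula (3) favors $\beta=0$. But agents may inherit associations that are confirmed and no longer useful, and a receiver who never forgets cannot remove them. Barrett and Zollman's theorem holds from every initial pair of strategies, and we now hold the whole family of rules to that standard.

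Fix a choice of states that is admissible from every start. Let $W(\beta)$ be the largest value of $\mathbb EF$ over all initial strategies and marks.

**Theorem 4** *Let $M=N$. Then $W(0)=\infty$, and for $0<\beta\le1$,*

$$
\max\Big\{\mu-N,\ \frac N\beta(H_{N-1}-1)\Big\}\le W(\beta)\le\mu+\frac N\beta H_N, \tag{7}
$$

*with $\mu$ given by (5). Consequently:*

1. *$W(1)\sim N^N$.*
2. *For a sequence $\beta=\beta(N)>0$, $W(\beta)$ is polynomially bounded if and only if $1/\beta$ is polynomially bounded and $\beta=O((\log N)/N^2)$.*
3. *$\inf_\beta W(\beta)\sim N^3$. The choice $\beta=(\log N)/N^2$ gives $W(\beta)\sim N^3$, and every choice that does so satisfies $\beta\sim(\log N)/N^2$.*

The upper bound holds with extra terms as well.

**Lemma 5** *For $M\ge N$, $\beta>0$, and any start, $\mathbb EF\le\mu+MH_M/\beta$. In particular, the agents reach a signaling system with probability one.*

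*Proof.* Count each state $x$ as initially attached to $s(x)$, and let $e_t$ be the number initially attached to $t$. States become free after failures and arrive according to the list $u_1,u_2,\dots$, as before.

Give each term an independent sequence of coins with probability $\beta$ of heads. Call a term *old* at the start. At each failure at an old term, toss its next coin, and use the result to decide the erasure if the term is confirmed. At the first head, the term is erased whatever its mark, and it ceases to be old. This happens at the $G_t$th failure at $t$, where the $G_t$ are independent geometric variables, independent of the list.

Acts used while a term is old come from a separate source of randomness. Once $t$ is no longer old, generate its tests from the chain $m_t$ of Section 2. This is legitimate because the term has just been erased. Its act is freshly drawn, and any later owner is attached to it.

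Suppose that exactly $j$ arrivals have occurred, and put $\tilde A_t=e_t+A_t(j)-G_t$. We claim that at least $\eta_t(\tilde A_t^+)$ states are attached to $t$, where $\tilde A_t^+=\max(\tilde A_t,0)$.

- If $t$ is old, it has had fewer than $G_t$ failures. So at least $\tilde A_t^+\ge\eta_t(\tilde A_t^+)$ states are attached to it.
- If $t$ is not old and has since had $n$ tests, the number attached is $\tilde A_t-d_t(n)$. The proof of Lemma 1 applies with $\tilde A_t$ in place of $A$.

As in Lemma 2, the total number $J$ of arrivals is therefore at most the first $j$ for which

$$
\tilde Y_j=\sum_t\eta_t\big((e_t+A_t(j)-G_t)^+\big)\ge N.
$$

Let $\sigma$ be the first $j$ for which $A_t(j)\ge G_t$ for every $t$. Pair the $i$th appearance of $t$ in the list with its $i$th coin. Then $\sigma$ is the time needed to collect $M$ coupons, each of which appears with probability $\beta/M$ per step. So $\mathbb E\sigma=MH_M/\beta$.

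The time $\sigma$ is a stopping time for the list and its paired coins, which are independent of the chains $\eta_t$. After $\sigma$, each step advances one uniformly chosen $\eta_t$, so $\tilde Y$ moves according to (2). Lemma 3 gives $\mathbb EJ\le\mathbb E\sigma+\mu$.

Since $J$ is finite and every state recurs, all states are eventually attached. The number attached is then $N+J-F$, so $F=J$. □

**Lemma 6** *Let $M=N$. Suppose that initially every state is assigned term $1$, every term is assigned act $1$, and every term is confirmed. If $\beta=0$, no signaling system is ever reached. If $\beta>0$, then $\mathbb EF\ge(N/\beta)(H_{N-1}-1)$.*

*Proof.* If $\beta=0$, the receiver's strategy never changes.

If $\beta>0$, use the construction of Lemma 5. In a signaling system $r$ is a bijection, so at least $N-2$ of the terms $2,\dots,N$ must have been erased. Such a term $t$ is first erased at its $G_t$th failure. Since $e_t=0$, this requires at least $G_t$ arrivals at $t$. Thus $F=J$ is at least the time needed to collect $N-2$ of $N-1$ specified coupons, each appearing with probability $\beta/N$ per step. That time has mean $\sum_{k=2}^{N-1}N/(\beta k)$. □

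*Proof of Theorem 4.* A random start is a mixture of arbitrary starts, so $W(\beta)\ge\mu-N$. Lemmas 5 and 6 give the rest of (7), and show that $W(0)=\infty$. The first claim follows from (7) and Theorem 2.

For $\beta>0$, equation (5) gives

$$
N\,\frac{a^N-1}{a-1}\le\mu\le N^2H_N\,a^N.
$$

If $\beta=y(\log N)/N^2$ with $y>0$ fixed, then $a^N=N^{y+o(1)}$ and $a-1=N^{-1+o(1)}$. Hence

$$
\mu=N^{2+y+o(1)}. \tag{8}
$$

Since $\mu$ increases with $\beta$, equations (7) and (8) give the second claim.

For the third claim, take $\beta=(\log N)/N^2$. Then $a^N\le N$ and $a-1\ge(\log N)/(2N)$. Splitting (5) at $k=N/2$ gives

$$
\mu\le N^2\Big(\sqrt N\,H_N+\frac2N\cdot\frac{a^N}{a-1}\Big)=O\Big(\frac{N^3}{\log N}\Big).
$$

So (7) gives $W(\beta)\sim N^3$.

Now fix $\epsilon\in(0,1)$. If $\beta\ge(1+\epsilon)(\log N)/N^2$, then (8) and monotonicity give $W(\beta)\ge N^{3+\epsilon-o(1)}$. If $\beta\le(1+\epsilon)(\log N)/N^2$, then (7) gives $W(\beta)\ge(1-o(1))N^3/(1+\epsilon)$. Letting $\epsilon$ decrease to zero shows that the infimum is asymptotic to $N^3$. Finally, if $\beta\le(1-\epsilon)(\log N)/N^2$, then (7) gives $W(\beta)\ge(1-o(1))N^3/(1-\epsilon)$. So $W(\beta)\sim N^3$ requires $\beta\sim(\log N)/N^2$. □

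## 5 Conclusion

With uniform randomization and a random start, the number of failures under win-stay/lose-randomize is, apart from a shift by $N$, the passage time of a simple urn process. Its distribution is unaffected by the frequencies of the states. When there are as many terms as states, the agents should expect about $N^N$ failures, because a successful association is usually erased long before the others are found.

There are two remedies. The agents can keep their rule and use about $N^2$ terms. Or the receiver can remember, for each term, whether its current act has ever worked, and be slow to give up one that has. He cannot be infinitely slow, since he could then be trapped by an inherited convention. Among the rules considered here, with $N$ terms and the worst start, the balance is struck at a forgetting probability of about $(\log N)/N^2$. At that rate the agents keep the guarantee of convergence from every start, and their expected number of failures is at most $(1+o(1))N^3$.

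## References

Argiento, R., R. Pemantle, B. Skyrms, and S. Volkov (2009). Learning to signal: Analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications 119*, 373–390.

Barrett, J. A., C. T. Cochran, S. Huttegger, and N. Fujiwara (2017). Hybrid learning in signalling games. *Journal of Experimental and Theoretical Artificial Intelligence 29*.

Barrett, J. and K. J. S. Zollman (2009). The role of forgetting in the evolution and learning of language. *Journal of Experimental and Theoretical Artificial Intelligence 21*, 293–309. Manuscript dated October 18, 2007.

Catteeuw, D. and B. Manderick (2014). The limits and robustness of reinforcement learning in Lewis signalling games. *Connection Science 26*(2), 161–177.

Cochran, C. T. and J. A. Barrett (2021). How signaling conventions are established. *Synthese 199*.

Diaconis, P. and W. Fulton (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino 49*, 95–119.

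Hu, Y., B. Skyrms, and P. Tarrès (2011). Reinforcement learning in signaling game. arXiv:1103.5818.

Járai, A. A., C. Mönch, and L. Taggi (2023). The number of particles in activated random walk on the complete graph. arXiv:2304.10169.

Junge, M., H. Kaufman, and J. Meisel (2026). Scaling limit and density conjecture for activated random walk on the complete graph. arXiv:2604.04747.

Karlin, S. and J. McGregor (1965). Ehrenfest urn models. *Journal of Applied Probability 2*, 352–376.

Krafft, O. and M. Schaefer (1993). Mean passage times for tridiagonal transition matrices and a two-parameter Ehrenfest urn model. *Journal of Applied Probability 30*, 964–970.

Lewis, D. (1969). *Convention: A Philosophical Study*. Cambridge: Harvard University Press.

Rolla, L. T. and V. Sidoravicius (2012). Absorbing-state phase transition for driven-dissipative stochastic dynamics on $\mathbb Z$. *Inventiones Mathematicae 188*, 127–150.
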